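# Single-Timescale Actor-Critic Unlearns Feedback under Vanishing Exploration: A Sharp Threshold for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-sample single-timescale actor-critic, with stepsizes of order $T^{-1/2}$, is known to learn the optimal gain of a linear quadratic regulator when its iterates remain uniformly stabilizing. This guarantee fixes the exploration variance $\sigma^2$, so the executed policies never become optimal. We determine what happens when $\sigma^2$ vanishes. The correlated fluctuations of the actor and the critic produce a deterministic force that weakens the feedback. In every dimension, we identify this force and show that it balances the policy gradient when $\sigma^2$ has the order of the stepsize. Even from a perfect initialization, the smallest average excess cost over all choices of $\sigma$ has order $T^{-1/3}$, and we find its exact constant. If $\sigma^2$ is a sufficiently small multiple of the stepsize, uniform stability is lost on every open-loop unstable single-input plant, from every initialization and for every stepsize ratio.

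## 1 Introduction

Actor-critic (AC) methods learn a policy together with its value function. In the single-sample single-timescale version, both are updated after every sample, with stepsizes in a fixed ratio. Chen, Duan and Zhao [2024] analyzed this version on the linear quadratic regulator (LQR). With stepsizes of order $T^{-1/2}$ and a small ratio, they obtained an optimality gap of $O(T^{-1/2})$, assuming that the gains stay bounded and uniformly stabilizing.

That gap compares two policies carrying the same exploration noise. Relative to the true optimum, every executed policy pays an additional cost of order $\sigma^2$. Matching the rate $T^{-1/2}$ would require $\sigma^2=O(T^{-1/2})$, which is also the exploration level of regret-optimal model-based control. The existing analysis does not reach this regime, because its admissible stepsize ratio is $O(\sigma^8)$. We therefore ask:

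*How little exploration can single-timescale AC tolerate, and what does it learn when it is given less?*

One might hope that the random motion of the actor supplies the missing exploration. However, that motion is caused by the critic's own errors. We show that the critic misreads it in a systematic direction. Table 1 lists the consequences.

| Reference | Exploration variance | Initialization | Behavior of the gain |
|---|---|---|---|
| Chen et al. [2024] | fixed | stabilizing | converges, assuming uniform stability |
| Theorem 2 | $T^{-1/2}\ll\sigma^2\ll T^{-1/4}$ | near the optimum | explicit bias of order $1/(\sigma^2\sqrt T)$ |
| Theorem 1 | $\sigma^2\sqrt T\to\kappa<\infty$ | includes the optimum | follows an explicit ODE that cannot rest at the optimum |
| Theorem 3 | $\sigma^2\sqrt T\le\kappa_0$ | arbitrary | loses uniform stability on unstable single-input plants |

*Table 1: Single-timescale AC with stepsizes of order $T^{-1/2}$, when the optimal gain is nonzero.*

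We make three contributions.

- We derive the limiting dynamics at the critical exploration level. The policy gradient $\nabla J$ is replaced by $\kappa\nabla J+\Gamma$, where $\Gamma$ is given by a Lyapunov equation and satisfies $\langle\Gamma,K\rangle>0$. The algorithm thus applies an implicit weight decay to its feedback gain.
- We find the exact trade-off between this bias and the cost of exploration. From a perfect start, the optimal variance and the optimal excess cost both have order $T^{-1/3}$.
- For single-input plants, we find a potential that the actor increases and that the critic cannot change without exploration. It forces the gain out of every compact set of nonzero stabilizing gains.

None of these results assumes stability of the iterates or a small stepsize ratio.

### 1.1 Related Work

**Learning the LQR.** Yang et al. [2019] analyzed double-loop AC. Zhou and Lu [2023] and Ju et al. [2022] obtained $\tilde O(\epsilon^{-1})$ sample complexity with multi-sample critics, the latter without assuming stable iterates. These rates are for fixed exploration. Na and Lee [2026] proved stability and geometric convergence for a single-loop iteration with exact Bellman backups, which has no sampling noise. Model-based methods attain the optimal $\sqrt T$ order of regret with vanishing exploration [Mania et al., 2019; Simchowitz and Foster, 2020].

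**Adaptive control without excitation.** Parameter drift and bursting are classical phenomena [Anderson, 1985; España and Praly, 1993]. The closest predecessor of our potential is due to Becker, Kumar and Wei [1985]. They observed that the increments of a stochastic gradient minimum-variance controller are orthogonal to its estimate, whose norm therefore increases. Our potential carries this idea over to a temporal-difference (TD) critic with a lagging actor.

**Noise-induced drift.** Drift along a manifold of equilibria was studied by Katzenberger [1991], and explains implicit regularization in stochastic gradient descent [Blanc et al., 2020; Li et al., 2022]. Kumar et al. [2022] applied related ideas to the features of offline TD learning. Constant-stepsize bias expansions concern an isolated equilibrium of a fixed mean field [Dieuleveut et al., 2020], whereas our equilibrium degenerates as the stepsize vanishes. We use the standard perturbed test function method [Kushner and Yin, 2003]. The new content is the form and sign of the AC drift, the resulting sharp rates, and the global loss of stability.

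**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\rho$ for the spectral radius, and $f'[X]$ for a directional derivative. Positive constants $a$ and $C$ may change from line to line. They do not depend on $T$ or $\sigma$, and are uniform on the compact set under consideration. Limits are taken as $T\to\infty$, and $o_P(1)$ tends to zero in probability.

## 2 Preliminaries

### 2.1 Linear Quadratic Regulator

The state $x\in\mathbb R^d$ and action $u\in\mathbb R^k$ produce the next state and cost
$$x'=Ax+Bu+\epsilon,\qquad \ell=x^\top Qx+u^\top Ru,\qquad \epsilon\sim\mathcal N(0,D_0).$$
Here $(A,B)$ is stabilizable and $Q,R,D_0\succ0$. The policy is $u=-Kx+\sigma\zeta$, with $\zeta\sim\mathcal N(0,I_k)$. A gain $K$ is stabilizing if $L_K=A-BK$ satisfies $\rho(L_K)<1$. For such gains, define
$$P_K=Q+K^\top RK+L_K^\top P_KL_K,\qquad D_K^\sigma=D_0+\sigma^2BB^\top+L_KD_K^\sigma L_K^\top,$$
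and put $D_K=D_K^0$. The average cost of the policy is
$$J_\sigma(K)=J(K)+\sigma^2\operatorname{Tr}(R+B^\top P_KB),\qquad J(K)=\operatorname{Tr}(P_KD_0).$$

We use the following standard facts [Fazel et al., 2018; Yang et al., 2019]. The gradient is $\nabla J(K)=2E_KD_K$, where $E_K=RK-B^\top P_KL_K$. The unique optimal gain $K_*$ satisfies $E_{K_*}=0$, and $P_K\succeq P_{K_*}$ for every stabilizing $K$. Writing $H_*=R+B^\top P_{K_*}B$ and $D_*=D_{K_*}$, it follows that
$$P'_{K_*}=0,\qquad \nabla^2J(K_*)[X]=2H_*XD_*. \tag{1}$$

### 2.2 Single-Sample Single-Timescale Actor-Critic

We study the algorithm of Chen et al. [2024] in matrix form. Its state is $\theta=(K,W,\eta)$. The symmetric matrix $W$ defines the critic $z^\top Wz$ for $z=(x;u)$, and $\eta$ estimates the average cost. Fix any ratio $c>0$ and let $\beta=T^{-1/2}$.

**Algorithm 1.** At step $t$:

1. Draw $x_t\sim\mathcal N(0,D^\sigma_{K_t})$. Follow the current policy to obtain $u_t,\ell_t,x_t',u_t'$.
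2. Set $\delta_t=\ell_t-\eta_t+z_t'^\top W_tz_t'-z_t^\top W_tz_t$.
3. Update
$$\eta_{t+1}=\eta_t+\beta(\ell_t-\eta_t),\qquad W_{t+1}=W_t+\beta\delta_tz_tz_t^\top,$$
$$K_{t+1}=K_t-c\beta(W_t^{22}K_t-W_t^{21}).$$

The algorithm stops at a non-stabilizing gain. The original also projects $W$ and $\eta$ onto balls. Our theorems hold unchanged for all sufficiently large radii, because their proofs confine the iterates to a fixed bounded set up to the relevant time, with probability tending to one.

The average excess cost of the executed policies is
$$\mathcal E_T=\frac1T\sum_{t<T}\big(J_\sigma(K_t)-J(K_*)\big),$$
with $\mathcal E_T=\infty$ if the algorithm stops earlier. We allow $\sigma$ to depend on $T$ and put $\kappa_T=\sigma^2/\beta$.

## 3 Actor-Critic with Vanishing Exploration

For a gain $K$, let
$$F=\begin{bmatrix}I_d\\-K\end{bmatrix},\quad N=\begin{bmatrix}K&I_k\end{bmatrix},\quad e=\begin{bmatrix}0\\I_k\end{bmatrix},\quad S=F^\top F,\quad \hat S=NN^\top.$$
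Then $NF=0$ and $z=Fx+\sigma e\zeta$. Define
$$\hat E=W^{22}K-W^{21}=-e^\top WF,\qquad Z=F^\top WF-P_K,\qquad y=\eta-J_\sigma(K),$$
$$m=2D_K(L_K^\top ZL_K-Z)D_K-yD_K. \tag{2}$$

**Lemma 1.** *The mean critic direction $Y=\mathbb E[\delta zz^\top]$ satisfies, locally uniformly in $\theta$,*
$$Y=FmF^\top+O(\sigma^2),$$
$$NY=-\sigma^2\nabla J(K)F^\top+\sigma^2O(|\hat E|+|Z|+|y|+\sigma^2).$$
*Also $\langle Z,m\rangle\le-a|Z|^2+C|y||Z|$, with constants locally uniform in $K$ and independent of $W$ and $\eta$. If $\sigma=0$ and $K\ne0$, then $\delta Kxx^\top S$ has positive variance.*

By the *mean ODE* we mean the one at $\sigma=0$:
$$\dot K=-c\hat E,\qquad \dot W=FmF^\top,\qquad \dot\eta=-y. \tag{3}$$
Every pair $p=(K,H)$, with $K$ stabilizing and $H$ a symmetric $k\times k$ matrix, gives an equilibrium
$$\theta(p)=(K,\mathcal W(p),J(K)),\qquad \mathcal W(p)=\operatorname{diag}(P_K,0)+N^\top HN.$$
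For $p_*=(K_*,H_*)$, the matrix $\mathcal W(p_*)$ is the true optimal critic.

Perturb $\theta(p)$ by $(U,FMF^\top,v)$, with $M$ symmetric, and write $\xi=(U,M,v)$. The linear parts of $\hat E$, $Z$ and $y$ are
$$\hat E_p=HU+KMS,\qquad Z_p=SMS-P_K'[U],\qquad y_p=v-\langle\nabla J(K),U\rangle. \tag{4}$$
Let $m_p$ be (2) evaluated at $(Z_p,y_p)$. The linearized dynamics and the sampling noise are
$$\mathcal A_p\xi=(-c\hat E_p,\ m_p,\ -y_p),\qquad n_p=(0,\ \delta xx^\top,\ \ell-J(K)),$$
where the centered vector $n_p$ is sampled at $\theta(p)$ with $\sigma=0$. Let $\mathcal U$ be the open set of $p$ for which $H\succ0$ and $\mathcal A_p$ is Hurwitz.

**Lemma 2.** *For every $c>0$, we have $p_*\in\mathcal U$. For $p\in\mathcal U$ and $G\in\mathbb R^{k\times d}$, the equation*
$$N\,\mathcal W'(p)[\dot p]=GF^\top$$
*has a unique solution $\dot p=\mathcal R_p[G]$, which is linear in $G$ and smooth in $p$.*

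For $p\in\mathcal U$, let $\Xi_p$ solve $\mathcal A_p\Xi_p+\Xi_p\mathcal A_p^\top+\operatorname{Cov}(n_p)=0$. Our central object is the smooth function
$$\Gamma(p)=\mathbb E_{\xi\sim\mathcal N(0,\Xi_p)}[\,U\,m_p(\xi)\,]\in\mathbb R^{k\times d}.$$
It is the correlation between the actor's displacement and the critic's mean correction.

**Lemma 3 (Implicit weight decay).** *We have $\Gamma=c\,\mathbb E[\hat E_pM]$. If $K\neq0$, then for $j=0,1$,*
$$\langle\Gamma,H^jK\rangle=c\,\mathbb E\operatorname{Tr}(H^j\hat E_pS^{-1}\hat E_p^\top)>0.$$

## 4 Main Theory

We call an initialization *attracted to* $p^\circ\in\mathcal U$ if $\theta_0$ converges, as $T\to\infty$, to a point whose trajectory under (3) tends to $\theta(p^\circ)$. Every fixed point near $\theta(p_*)$ is attracted to a point near $p_*$ (Section A.1). The *perfect start* is $\theta_0=(K_*,\mathcal W(p_*),J_\sigma(K_*))$. At this point the expected update is exactly zero for every $\sigma$.

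**Theorem 1 (Critical exploration).** *Suppose that $\kappa_T\to\kappa\in[0,\infty)$ and that the initialization is attracted to $p^\circ\in\mathcal U$. Let $p(s)\in\mathcal U$, for $0\le s\le\bar s$, solve*
$$\dot p=-\mathcal R_p\big[\kappa\nabla J(K)+\Gamma(p)\big],\qquad p(0)=p^\circ. \tag{5}$$
*Then for every $0<s_0<\bar s$,*
$$\max_{s_0T\le t\le\bar sT}\big|\theta_t-\theta(p(t/T))\big|=o_P(1).$$

Put $G=\kappa\nabla J+\Gamma$. Multiplying $N\dot{\mathcal W}=-GF^\top$ on the right by $F$ and by $e$ gives the explicit form of (5):
$$KP_K'[\dot K]+\hat SH\dot K=-GS,\qquad K\dot K^\top H+\hat S\dot H=GK^\top. \tag{6}$$
Lemma 3 now has three consequences in every dimension.

- If $K_*\ne0$, then $\dot K\neq0$ whenever $K=K_*$. The gain cannot remain optimal.
- If $\kappa>0$, every equilibrium with $K\neq0$ has $\langle\nabla J(K),K\rangle<0$. Scaling up the learned gain would reduce the cost.
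- If $\kappa=0$, then $\frac{d}{ds}\operatorname{Tr}(H\hat SH)=2\langle\Gamma,HK\rangle$. Hence no solution stays in a compact subset of $\mathcal U\cap\{K\ne0\}$.

Define $\Gamma_*=\Gamma(p_*)$ and
$$h=\operatorname{Tr}H_*,\qquad b=\tfrac14\operatorname{Tr}(\Gamma_*^\top H_*^{-1}\Gamma_*D_*^{-1}).$$
By Lemma 3, $b>0$ whenever $K_*\ne0$.

**Theorem 2 (Exact bias).** *Let $K_*\ne0$ and $T^{-1/2}\ll\sigma^2\ll T^{-1/4}$. There is a neighborhood of $p_*$, independent of $T$ and $\sigma$, with the following property. If the initialization is attracted to a point in it, then all $K_t$ with $t\le T$ are stabilizing with probability tending to one. For each $s\in(0,1]$ and $t=\lfloor sT\rfloor$,*
$$K_t=K_*-\frac{H_*^{-1}\,\Gamma(K_*,W_t^{22})\,D_*^{-1}+o_P(1)}{2\sigma^2\sqrt T}.$$
*From the perfect start, $\max_{t\le T}|W_t^{22}-H_*|=o_P(1)$ and*
$$\mathcal E_T=(1+o_P(1))\Big(h\sigma^2+\frac{b}{T\sigma^4}\Big).$$

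**Corollary 1 (Optimal exploration).** *Let $K_*\ne0$, use the perfect start, and put $C_*=\frac32(2bh^2)^{1/3}$. For every sequence $\sigma=\sigma_T\ge0$ and every $\varepsilon>0$,*
$$\mathbb P\big(\mathcal E_T\ge(C_*-\varepsilon)T^{-1/3}\big)\to1.$$
*The choice $\sigma^2=(2b/(hT))^{1/3}$ gives $T^{1/3}\mathcal E_T\to C_*$ in probability.*

The last theorem is global.

**Theorem 3 (Loss of stability).** *Let $k=1$. Fix any $c>0$, any initialization, and any compact set $\mathbb K$ of nonzero stabilizing gains. There are $\kappa_0>0$ and $\bar s<\infty$ such that, if $\sigma^2\le\kappa_0\beta$,*
$$\mathbb P\big(K_t\notin\mathbb K\text{ for some }t\le\bar s\beta^{-2}\big)\to1.$$

If $\rho(A)\ge1$, the theorem applies to $\{K:|K|\le\bar K,\ \rho(A-BK)\le\lambda\}$ for every $\bar K<\infty$ and $\lambda<1$. This is the class in Assumption 1 of Chen et al. [2024]. That assumption therefore fails in the present regime within a constant multiple of $T$ steps. There is no conflict with their theorem, which fixes $\sigma$.

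### 4.1 Proof Sketch

Full proofs are in the Supplementary Material.

**Step 1: Fluctuation analysis.** We choose coordinates in which a critic update along $Fxx^\top F^\top$ leaves the slow variable $p$ exactly fixed. The remaining variable $\xi$ has size $\sqrt\beta$.

**Step 2: Drift analysis.** Two action perturbations move $p$. The injected noise $\sigma\zeta$ contributes $\sigma^2\nabla J$. The actor's displacement $-Ux$ contributes $Um_p(\xi)$, which averages to $\beta\Gamma$. This gives Theorems 1 and 2.

**Step 3: Potential analysis.** For $k=1$, the actor performs preconditioned gradient ascent on $(W^{22}+KW^{12})/\sqrt{1+|K|^2}$. Sampling noise keeps the actor moving, so the iterates leave any given compact set with $K\in\mathbb K$.

**Step 4: Large critic analysis.** The exit might occur through growth of the critic. We show that Theorem 1 then applies, and that its ODE drives $K$ out of $\mathbb K$.

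## 5 Example

Let $d=k=1$ and evaluate all quantities at $p_*$. With $\gamma=2DD_0S^2$, the linearized system is
$$\dot U=-c(HU+KSM),\qquad \dot M=-\gamma M-Dv,\qquad \dot v=-v.$$
Here $\delta=2PLx\epsilon+P(\epsilon^2-D_0)$. The two nonzero components of $n_p$ are uncorrelated, with variances $6P^2D^2D_0(D_0+10L^2D)$ and $2P^2D_0^2$. Solving the triangular Lyapunov equation gives
$$\Gamma_*=\frac{cKSP^2D^2D_0}{\gamma+cH}\left[3D_0+30L^2D+\frac{D_0}{(1+\gamma)(1+cH)}\right].$$
For $A=3/2$, $B=R=1$, $Q=1/2$ and $D_0=3/4$, we have $K_*=1$, $P=2$, $H_*=3$ and $D_*=1$. With $c=1$, this gives $\Gamma_*\approx6.52$. From the perfect start, Theorem 2 places the gain near $1-1.09/(\sigma^2\sqrt T)$.

## 6 Conclusion and Discussion

Single-timescale AC needs an exploration variance much larger than its stepsize to retain an optimal controller. The obstruction is a weight decay that is absent from the expected update at the optimum.

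Our results concern Algorithm 1 with stationary sampling and a fixed stepsize ratio. Corollary 1 is specific to the schedule $\beta=T^{-1/2}$, and Theorem 2 is local in the initialization. For several inputs we have the monotone quantity following (6), but we have not proved the analogue of Theorem 3.

## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.
- A. Becker, P. R. Kumar, C.-Z. Wei. Adaptive control with the stochastic approximation algorithm: geometry and convergence. *IEEE Trans. Automatic Control*, 1985.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- X. Chen, J. Duan, L. Zhao. Global optimality of single-timescale actor-critic under continuous state-action space: a study on linear quadratic regulator. *IJCAI*, 2024. arXiv:2505.01041.
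- A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- M. España, L. Praly. On the global dynamics of adaptive systems: a study of an elementary example. *SIAM J. Control Optim.*, 1993.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- C. Ju, G. Kotsalis, G. Lan. A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. arXiv:2212.00084, 2022.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.
- A. Kumar, R. Agarwal, T. Ma, A. Courville, G. Tucker, S. Levine. DR3: value-based deep reinforcement learning requires explicit regularization. *ICLR*, 2022.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
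- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- H. Na, D. Lee. Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR. arXiv:2612.43293, 2026.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- Z. Yang, Y. Chen, M. Hong, Z. Wang. Provably global convergence of actor-critic: a case for linear quadratic regulator with ergodic cost. *NeurIPS*, 2019.
- M. Zhou, J. Lu. Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees. *JMLR*, 2023.

---

# Supplementary Material

## A Proof of Main Theorems

Write the algorithm as $\theta_{t+1}=\theta_t+\beta g(\theta_t,\sigma,\omega_t)$, with independent standard Gaussian vectors $\omega_t$. The function $g$ is polynomial in $\omega$, with coefficients smooth in $(\theta,\sigma)$. Its mean is smooth in $(\theta,\sigma^2)$. We write $\Delta$ for a one-step increment, and $\mathbb E_t,\mathbb P_t$ for conditioning on the past. The symbol $O_*(r)$ denotes a quantity bounded by $r$ times a fixed polynomial in $|\omega_t|$.

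We will use a standard finite-time estimate. Multiply $g$ by a smooth compactly supported cutoff equal to one near a given compact set. Let $\bar\theta_j$ be the recursion driven by the mean increment, started at $\theta_t$. The Burkholder and Gronwall inequalities give, for $q\ge2$ and bounded $\tau$,
$$\Big(\mathbb E_t\max_{j\le\tau/\beta}|\theta_{t+j}-\bar\theta_j|^q\Big)^{1/q}\le C_q\sqrt{\tau\beta}. \tag{7}$$
Moreover, $\bar\theta_j$ is within $O(\beta+\sigma^2)$ of the solution of the cut-off version of (3) at time $j\beta$.

### A.1 Fluctuation analysis

In Sections A.1 and A.2, $\sigma^2=o(\sqrt\beta)$ and $t\le\bar sT$. Replace $\omega_t$ by zero whenever $|\omega_t|>\log T$. This changes the trajectory with vanishing probability, and changes each polynomial moment by $O(T^{-10})$. On compact sets, all steps are now uniformly $o(1)$.

Fix a compact set $\mathcal P\subset\mathcal U$. The map $(p,M)\mapsto\mathcal W(p)+FMF^\top$ has an invertible derivative at $M=0$, as shown in the proof of Lemma 2. It is injective on $M=0$, because $\mathcal W^{22}=H\succ0$ and $\mathcal W^{21}=HK$. It is therefore a diffeomorphism near $\mathcal P\times\{0\}$. We obtain coordinates $p=(\bar K,\bar H)=\pi(W)$ and $\xi=(U,M,v)$ through
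$$K=\bar K+U,\qquad W=\mathcal W(p)+\bar FM\bar F^\top,\qquad \eta=J_\sigma(\bar K)+v,$$
where $\bar F$ and $\bar N$ are evaluated at $\bar K$. Let $t_*$ be the first time that $p_t\notin\mathcal P$ or $|\xi_t|>r_0$, for a sufficiently small fixed $r_0>0$.

**Lemma 4.** *For $t<t_*$,*
$$\Delta p=\beta O_*(\sigma+|\xi|),\qquad \Delta\xi=\beta n_p+\beta O_*(\sigma+|\xi|), \tag{8}$$
$$\mathbb E_t\Delta\xi=\beta\mathcal A_p\xi+\beta O(|\xi|^2+\sigma^2+\beta), \tag{9}$$
$$\begin{aligned}\mathbb E_t\Delta p={}&-\beta\mathcal R_p[\sigma^2\nabla J(\bar K)+Um_p(\xi)]\\&+\beta O(|\xi|^3+\sigma^2|\xi|+\sigma^4+\beta\sigma+\beta|\xi|+\beta^2).\end{aligned} \tag{10}$$

*Proof.* Since $z=\bar Fx+e(\sigma\zeta-Ux)$,
$$\Delta W=\beta\bar F(\delta xx^\top)\bar F^\top+\beta O_*(\sigma+|\xi|).$$
Adding the first term changes $M$ by $\beta\delta xx^\top$ and leaves $p$ exactly fixed. Taylor expansion in the second term gives (8), with $n_p$ evaluated at $\omega_t$. It also gives
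$$\Delta p=\beta\pi'(W)[\delta zz^\top]+\beta^2O_*(\sigma+|\xi|).$$
By Lemma 1 and (4), the mean of $g$ is $(-c\hat E_p,\bar Fm_p\bar F^\top,-y_p)+O(|\xi|^2+\sigma^2)$. Taylor expansion of the coordinates gives (9).

The map $\pi'(W)$ annihilates every matrix $\bar FM'\bar F^\top$. Hence $\pi'(W)[Y]$ is a linear function of $\bar NY$, smooth in $M$. At $M=0$, this function sends $G\bar F^\top$ to $\mathcal R_p[G]$. Finally, $\bar N=N-U[I_d\ \ 0]$, so Lemma 1 gives
$$\bar NY=-\big(\sigma^2\nabla J(\bar K)+Um_p(\xi)\big)\bar F^\top+O(|\xi|^3+\sigma^2|\xi|+\sigma^4).$$
This proves (10). ∎

The same calculation writes (3) as $\dot\xi=\mathcal A_p\xi+O(|\xi|^2)$ and $\dot p=O(|\xi|^2)$. Let
$$V=\langle\xi,\Pi_p\xi\rangle,\qquad \mathcal A_p^\top\Pi_p+\Pi_p\mathcal A_p=-I.$$
For small $\xi$, $V$ decays exponentially along (3), and $p$ moves by $O(|\xi(0)|^2)$. This proves the attraction claim at the start of Section 4.

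For the algorithm, (8) and (9) give
$$\mathbb E_t\Delta V=-\beta|\xi|^2+\beta O(|\xi|^3+\sigma|\xi|^2+\sigma^2|\xi|+\beta)\le-a\beta V+C\beta^2,$$
where we used $\sigma^4\le\beta$. Also $\Delta V=\beta O_*(|\xi|+\beta)$. Expanding the cube and using Young's inequality yields
$$\mathbb E_t\Delta(V^3)\le-a\beta V^3+C\beta^4.$$
Iterating this inequality gives
$$\mathbb E[|\xi_t|^6\mathbf 1_{t\le t_*}]\le C|\xi_0|^6\exp(-a\beta t)+C\beta^3. \tag{11}$$
The maximal inequality for the supermartingale $V_{t\wedge t_*}^3+C\beta^4(\bar sT-t)$ gives
$$\mathbb P\Big(\max_{t\le t_*\wedge\bar sT}|\xi_t|>\varepsilon\Big)\le C\varepsilon^{-6}(|\xi_0|^6+\beta^2).$$

Now let the initialization be attracted to $p^\circ\in\operatorname{int}\mathcal P$. By (7), if $\tau_T\to\infty$ slowly enough, the iterate at time $\lfloor\tau_T/\beta\rfloor$ tends to $\theta(p^\circ)$ in probability. Restart there. Outside an event of vanishing probability, the new initial point has $|\xi_0|+|p_0-p^\circ|=o(1)$.

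After another $O(\beta^{-1}\log T)$ steps, the right side of (11) is $O(\beta^3)$. By (8), (10) and (11), the maximal displacement of $p$ during these steps has expectation
$$O\big(|\xi_0|^2+(\sigma^2+\beta)\log T+\sqrt{\beta\log T}\big)=o(1).$$
After discarding $o(T)$ steps and an event of vanishing probability, we may thus assume
$$p_0=p^\circ+o_P(1),\qquad \max_{t\le t_*\wedge\bar sT}|\xi_t|=o_P(1),\qquad \mathbb E[|\xi_t|^6\mathbf 1_{t\le t_*}]=O(\beta^3). \tag{12}$$
For the perfect start, $\xi_0=0$ and no steps need to be discarded.

### A.2 Drift analysis

All increments and remainders below are set to zero for $t\ge t_*$.

**Lemma 5.** *Under (12), there is an adapted process $\tilde p_t=(\tilde K_t,\tilde H_t)=p_t+O(|\xi_t|^2)$ such that, for $t<t_*$,*
$$\Delta\tilde p_t=-\frac1T\mathcal R_{\tilde p_t}\big[\kappa_T\nabla J(\tilde K_t)+\Gamma(\tilde p_t)\big]+\frac{r_t}T+\mu_t. \tag{13}$$
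*Here $r_t$ is determined by the past and $\mathbb E_t\mu_t=0$. Uniformly in $t$,*
$$\|r_t\|_{L^2}=o(1),\qquad \|\Delta\tilde p_t\|_{L^4}+\|\mu_t\|_{L^4}=O\big(\beta(\sigma+\sqrt\beta)\big).$$

*Proof.* Define the vector-valued quadratic forms
$$q_p(\xi)=-\mathcal R_p[Um_p(\xi)],\qquad \chi_p(\xi)=\int_0^\infty q_p\big(\exp(\tau\mathcal A_p)\xi\big)\,d\tau.$$
Then $\chi_p'(\xi)[\mathcal A_p\xi]=-q_p(\xi)$. The formula
$$\Xi_p=\int_0^\infty\exp(\tau\mathcal A_p)\operatorname{Cov}(n_p)\exp(\tau\mathcal A_p^\top)\,d\tau$$
shows that $\mathbb E\chi_p(n_p)=-\mathcal R_p[\Gamma(p)]$.

Set $\tilde p=p+\chi_p(\xi)$. At fixed $p$, the increment of $\chi_p$ is exactly $\chi_p'(\xi)[\Delta\xi]+\chi_p(\Delta\xi)$. The change of $p$ adds $\beta O_*((\sigma+|\xi|)(|\xi|^2+\beta^2))$. By (8) and (9), the conditional mean of these terms cancels $\beta q_p(\xi)$ in (10) and contributes $-\beta^2\mathcal R_p[\Gamma(p)]$.

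Since $\beta^2=1/T$, we obtain (13) with
$$|r_t|\le C\big[\beta^{-1}(|\xi|^3+\sigma|\xi|^2+\sigma^2|\xi|+\sigma^4)+\sigma+|\xi|+\beta\big].$$
This bound includes the error from replacing $p$ by $\tilde p$ in the drift. Its $L^2$ norm tends to zero by (12) and $\sigma^2=o(\sqrt\beta)$. The $L^4$ bound follows from $\Delta\tilde p=\beta O_*(\sigma+|\xi|+\beta)$. ∎

**Proof of Theorem 1.** Let $\mathcal P$ be a compact neighborhood of $p([0,\bar s])$ in $\mathcal U$. The martingale in (13) has total variance $O(\sigma^2+\beta)$. By Doob's inequality, the partial sums of $r_t/T+\mu_t$ are uniformly $o_P(1)$. Gronwall's inequality gives
$$\max_{t\le t_*\wedge\bar sT}|\tilde p_t-p(t/T)|=o_P(1).$$
Together with (12), this implies $\mathbb P(t_*\le\bar sT)\to0$ and proves the claim. Restoring the discarded steps shifts $s$ by $o(1)$. ∎

**Proof of Theorem 2.** Write $\kappa=\kappa_T$. The hypotheses say that $\kappa\to\infty$ and $\kappa^2\beta=\kappa\sigma^2\to0$. Let $\mathcal P$ be a small ball about $p_*$, and set
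$$G_t=\nabla J(\tilde K_t)+\Gamma(\tilde p_t)/\kappa.$$
By (1) and (6), the gain component of $\mathcal R_{p_*}[G]$ is $H_*^{-1}\hat S_*^{-1}GS_*$. Taylor expansion and (13) therefore give
$$\Delta G_t=-\frac\kappa T\mathcal G_t[G_t]+\frac{r_t'}T+\mu_t'.$$
Here $r_t'$ and $\mu_t'$ obey the same $L^2$ bounds as $r_t$ and $\mu_t$, since the Taylor remainder has $L^2$ norm $o(1/T)$. If $\mathcal P$ and $r_0$ are small and $T$ is large, then $\mathcal G_t$ is uniformly as close as we wish to
$$\mathcal G[G]=2\hat S_*^{-1}GS_*D_*.$$
This operator is positive definite for the inner product $\operatorname{Tr}(GS_*G'^\top)$. Thus $\mathcal Q_t=\operatorname{Tr}(G_tS_*G_t^\top)$ satisfies, for $t<t_*$,
$$\mathbb E_t\Delta\mathcal Q_t\le-\frac{a\kappa}T\mathcal Q_t+\frac{C|r_t'|^2}{\kappa T}+C\,\mathbb E_t|\mu_t'|^2.$$
The last two terms have expectation $o(1/(\kappa T))$, because $\sigma^2=o(1/\kappa)$. Hence
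$$\mathbb E[\mathcal Q_t\mathbf 1_{t\le t_*}]\le\exp(-a\kappa t/T)\,\mathbb E\mathcal Q_0+o(\kappa^{-2}). \tag{14}$$
The martingale part of $\mathcal Q_t$ has total variance $O(\sigma^2)$. Uniformly for $t\le t_*\wedge T$, we therefore also have
$$\mathcal Q_t+\frac{a\kappa}T\sum_{j<t}\mathcal Q_j\le\mathcal Q_0+o_P(1). \tag{15}$$

To control $\tilde H_t$, put $\Lambda(p)=N_*\mathcal W(p)N_*^\top$. Lemma 2 gives $N\mathcal W'(p)[\mathcal R_p[G]]N^\top=0$, so
$$\Lambda'(p)[\mathcal R_p[G]]=O(|K-K_*||G|).$$
By (1), $|\tilde K_t-K_*|\le C(|G_t|+1/\kappa)$. Using (13), (15) and $|G|\le\kappa|G|^2+1/\kappa$, we obtain
$$|\Lambda(\tilde p_t)-\Lambda(\tilde p_0)|\le\frac CT\sum_{j<t}(\kappa|G_j|^2+|G_j|)+o_P(1)\le C\mathcal Q_0+o_P(1).$$
Since $\Lambda(K_*,H)=K_*P_{K_*}K_*^\top+\hat S_*H\hat S_*$, the pair $(\nabla J,\Lambda)$ is a coordinate system near $p_*$. Consequently,
$$\max_{t\le t_*\wedge T}|\tilde p_t-p_*|\le C|p^\circ-p_*|+o_P(1). \tag{16}$$
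For $p^\circ$ close enough to $p_*$, (12) and (16) show that $\mathbb P(t_*\le T)\to0$.

By (14), $\kappa G_t=o_P(1)$ when $t/T\to s>0$. Also $K_t-\tilde K_t$ and $W_t^{22}-\tilde H_t$ are $O(|\xi_t|)=o_P(1/\kappa)$. Expanding $\nabla J$ with (1) gives the formula for $K_t$.

For the perfect start, (12) and (16) show that $(K_t,W_t^{22})\to p_*$ uniformly in probability. Here $\mathcal Q_0=O(\kappa^{-2})$, so averaging (12) and (14) gives
$$\frac1T\sum_{t<T}\Big|\kappa(K_t-K_*)+\tfrac12H_*^{-1}\Gamma_*D_*^{-1}\Big|^2=o_P(1).$$
The formula for $\mathcal E_T$ now follows from
$$J_\sigma(K_*+X)-J(K_*)=(1+O(|X|))\big(h\sigma^2+\operatorname{Tr}(X^\top H_*XD_*)\big).\qquad∎$$

**Proof of Corollary 1.** Every subsequence has a further subsequence of one of three types.

1. $\kappa_T$ has a finite limit. Since $\dot K(0)\ne0$ in (6), Theorem 1 bounds $\mathcal E_T$ below by a positive constant with probability tending to one.
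2. $\sigma^2>T^{-3/10}$. Then $P_K\succeq P_{K_*}$ gives $\mathcal E_T\ge h\sigma^2\gg T^{-1/3}$.
3. $\kappa_T\to\infty$ and $\sigma^2\le T^{-3/10}$. Then Theorem 2 applies.

The minimum of $h\sigma^2+b/(T\sigma^4)$ is $C_*T^{-1/3}$. It is attained at the stated variance, which is of the third type. ∎

### A.3 Potential analysis

From now on $k=1$ and $K_0\in\mathbb K$. Put $H=W^{22}$, $\nu=\sqrt{1+|K|^2}$ and
$$\Phi(K,W)=\frac{NWe}{\nu}=\nu H-\frac{K\hat E^\top}{\nu}.$$
Using $W^{21}=HK-\hat E$ and $S^{-1}=I-K^\top K/\nu^2$, differentiation at fixed $W$ gives
$$\nabla_K\Phi=\frac{W^{21}}\nu-\frac{(H+KW^{12})K}{\nu^3}=-\frac{\hat ES^{-1}}\nu. \tag{17}$$
Let $\bar\eta=|\eta_0|+\max_{\mathbb K}J+1$. For $\bar w>|W_0|$, let $t_e$ be the exit time from
$$\mathcal C=\{K\in\mathbb K,\ |W|\le\bar w,\ |\eta|\le\bar\eta\}.$$

**Lemma 6.** *For each such $\bar w$, there are $\kappa_1,s_1>0$ with the following property. If $\kappa_T\le\kappa_1$, then with probability tending to one, $t_e\le s_1T$ and $\Phi_t\ge\Phi_0-1$ for all $t\le t_e$.*

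*Proof.* Change $K$ first and $W$ second. By (17), for $t<t_e$,
$$\Delta\Phi=\frac{c\beta}{\nu_t}\hat ES^{-1}\hat E^\top+O(\beta^2|\hat E|^2)+\frac{\beta\,\delta\,(\sigma\zeta-c\beta\hat Ex)\,u}{\nu_{t+1}}.$$
By Lemma 1, the last term has conditional mean $O(\beta\sigma^2+\beta^2|\hat E|)$. Its conditional variance is $O(\beta^2\sigma^2+\beta^4)$. Young's and Doob's inequalities give, for each fixed $s$ and uniformly for $t\le t_e\wedge sT$,
$$\Phi_t-\Phi_0\ge a\beta\sum_{j<t}|\hat E_j|^2-C\kappa_T\frac tT-o_P(1). \tag{18}$$
The constants do not depend on $s$.

To bound the sum below, use the cut-off chain in (7), which agrees with the algorithm up to $t_e$. Condition on $\theta_t\in\mathcal C$ and set $n=\lfloor\tau_0/\beta\rfloor$, for a small fixed $\tau_0$. Freezing the coefficients of the noise at $\theta_t$ gives
$$\theta_{t+n}-\bar\theta_n=\beta\sum_{j<n}\big(g(\theta_t,\sigma,\omega_{t+j})-\mathbb E_tg(\theta_t,\sigma,\omega_t)\big)+O_{L^2}(\tau_0\sqrt{\tau_0\beta}).$$
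Indeed, (7) bounds the accumulated difference of the drifts by $C\tau_0\sqrt{\tau_0\beta}$. The noise coefficients change by $O_{L^2}(\tau_0)$, which contributes a martingale of the same order.

Apply the smooth map $\hat E$. At $\sigma=0$, the random part of $\hat E'(\theta)[g]$ is $\delta Kxx^\top S$. By Lemma 1 and compactness, the variance of $\hat E'(\theta)[g]$ is bounded below on $\mathcal C$ for small $\sigma$. For sufficiently small fixed $\tau_0$, the conditional variance of $\hat E_{t+n}$ is therefore at least $a\beta$.

Its fourth central moment is at most $C\beta^2$, by (7). Thus $\mathbb E_t|\hat E_{t+n}|^4\le C(\mathbb E_t|\hat E_{t+n}|^2)^2$. The Paley–Zygmund inequality yields
$$\mathbb P_t\big(|\hat E_{t+n}|^2\ge a\beta\big)\ge a\qquad\text{whenever }\theta_t\in\mathcal C.$$
Subtract from each of these event indicators its conditional expectation at time $t$. The resulting variables are bounded, and are uncorrelated at lags of at least $n$. Their sum over $t\le sT$ has variance $O(nT)=o(T^2)$.

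On $\{t_e>sT\}$, the sum in (18) is consequently at least $a\beta sT-o_P(\beta T)$. Hence
$$\Phi_{\lfloor sT\rfloor}-\Phi_0\ge(a_1-C\kappa_T)s-o_P(1),$$
where $a_1>0$ does not depend on $s$. Choose $s_1$ so that $a_1s_1$ exceeds the oscillation of $\Phi$ on $\mathcal C$ by at least one. Then choose $\kappa_1$ with $C\kappa_1s_1\le1/2$. The last display proves the first assertion, and (18) proves the second. ∎

### A.4 Large critic analysis

Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighborhood $\mathbb K_{2\varepsilon}$ consists of nonzero stabilizing gains. In this section, $a$ and $C$ do not depend on $\bar w$ or $H$.

Let $\mathcal B$ be the compact set of endpoints of solutions $\theta:[0,1]\to\mathcal C$ of (3) that satisfy $|W(1)|=\bar w$ and $\Phi\ge\Phi_0-1$ throughout.

**Lemma 7.** *For sufficiently large $\bar w$, there is a compact set $\mathcal P_0=\mathbb K_\varepsilon\times[a\bar w,2\bar w]\subset\mathcal U$ such that:*

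1. *Every point of $\mathcal B$ is attracted to a point of $\mathcal P_0$.*
2. *For $\kappa=0$, every solution of (5) from $\mathcal P_0$ reaches $\operatorname{dist}(K,\mathbb K)=2\varepsilon$ within a common finite time, and stays in a common compact subset of $\mathcal U$ until then.*

*Proof.* **Location of $\mathcal B$.** Along (3) in $\mathcal C$, Lemma 1 gives
$$\frac12\frac d{d\tau}|W|^2=\langle P_K+Z,m\rangle\le C-a|Z|^2. \tag{19}$$
On a path defining $\mathcal B$, the norm $|W|$ is maximal at time one. Hence $|Z(1)|\le C$ and $\int_0^1|Z|^2\le C$. It follows that $\int_0^1|m|\le C$, so $W$ changes by $O(1)$ along the path.

Integrating $\dot K=-c(HK-W^{21})$ gives $|W^{21}(1)|\le C(1+|H(1)|)$. Since $F^\top WF$ is bounded at time one, $W^{11}(1)$ obeys the same bound. Thus $\bar w\le C(1+|H(1)|)$.

Next, $\Phi=\nu H+\dot\nu/c$. Integrating this identity and using $\Phi\ge\Phi_0-1$ gives $H(1)\ge-C$. For large $\bar w$, we conclude that $H\ge a\bar w$ on the whole path.

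Differentiation along (3) gives
$$\begin{aligned}\dot{\hat E}&=-cH\hat E+KmS,&\dot Z&=SmS+cP_K'[\hat E]-2c\hat E^\top\hat E,\\ \dot H&=KmK^\top,&\dot y&=-y+c\langle\nabla J(K),\hat E\rangle.\end{aligned} \tag{20}$$
The first equation yields $|\hat E(1)|\le C\bar w\exp(-a\bar w)+C\le C$. So $(\hat E,Z,y)$ is bounded on $\mathcal B$, independently of $\bar w$.

**Attraction.** Put $\mathcal V=\operatorname{Tr}(S^{-1}ZS^{-1}Z)+C_1y^2+|\hat E|^2$. For $K\in\mathbb K_{2\varepsilon}$ and bounded $\mathcal V$, equations (20) imply
$$\dot{\mathcal V}\le2\langle Z,m\rangle-2C_1y^2-2cH|\hat E|^2+C|\hat E|(|Z|+|y|).$$
Choose $C_1$ large using Lemma 1. For all sufficiently large $H$, we then have
$$\dot{\mathcal V}\le-a\mathcal V. \tag{21}$$
Start from $\mathcal B$. As long as $K\in\mathbb K_\varepsilon$ and $H\ge H(0)/2$, (21) gives $\int|m|\le C$. By (20), $H$ changes by $O(1)$ and $\int|\hat E|\le C/\bar w$. Thus $K$ moves by $O(1/\bar w)$. For large $\bar w$, both conditions persist forever, and the solution converges to $\theta(p)$ for some $p\in\mathcal P_0$.

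The variables (4), evolving under $\mathcal A_p$, satisfy the linearization of (20), and hence (21). They also satisfy
$$HU+KS^{-1}P_K'[U]=\hat E_p-KS^{-1}Z_p.$$
For large $H$, this and (4) give $|\xi|^2\le C\mathcal V$. Therefore $\mathcal A_p$ is Hurwitz for $K\in\mathbb K_{2\varepsilon}$ and all large $H$. This proves part 1.

**Motion of the gain.** For these $p$, let $\xi\sim\mathcal N(0,\Xi_p)$ and $\varrho=\mathbb E|\hat E_p|^2$. The noise $n_p$ has no $U$ component and does not depend on $H$. Applying the stationarity identity (22) of Section B to $\mathcal V$ gives $\mathbb E\mathcal V\le C$. In particular, $\mathbb E|M|^2+\mathbb E|m_p|^2\le C$.

Applying (22) to $|\hat E_p|^2$ and using Lemma 1 gives
$$2cH\varrho=2\mathbb E\langle\hat E_p,Km_pS\rangle+\mathbb E|\delta Kxx^\top S|^2\ge a-C\sqrt\varrho.$$
Hence $\varrho\ge a/H$. Lemma 3 now yields
$$\langle\Gamma,K\rangle\ge a\varrho\ge a/H,\qquad |\Gamma|\le C\sqrt\varrho\le C\sqrt H\,\langle\Gamma,K\rangle.$$

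Take $\kappa=0$ in (6). Its first equation gives $|\dot K|\le C|\Gamma|/H$. Multiplying that equation by $K^\top$ gives
$$\nu^3H\dot\nu=-\nu^2\langle\Gamma,K\rangle-KP_K'[\dot K]K^\top\le-(\nu^2-CH^{-1/2})\langle\Gamma,K\rangle.$$
For large $H$, this and the second equation of (6) imply
$$\nu H\dot\nu\le-\tfrac12\langle\Gamma,K\rangle,\qquad 0<\nu^2\dot H=\langle\Gamma,K\rangle-\nu H\dot\nu\le-3\nu H\dot\nu.$$
So $H$ increases while $\nu^3H$ does not. Thus $H(0)\le H\le C\bar w$ and $\dot\nu\le-a/\bar w^2$ as long as $K\in\mathbb K_{2\varepsilon}$. Since $\nu\ge1$, part 2 follows. ∎

**Proof of Theorem 3.** Choose $\bar w$ as in Lemma 7. By (19), we may enlarge it so that the solution of (3) from $\theta_0$ cannot reach $|W|=\bar w$ within $\mathcal C$ by time one.

Take $\kappa_1$ and $s_1$ from Lemma 6. By Lemma 7 and continuous dependence, there are $0<\kappa_0\le\kappa_1$ and $s_2<\infty$ with the following property. For every $\kappa\le\kappa_0$, each solution of (5) from $\mathcal P_0$ reaches distance $3\varepsilon/2$ from $\mathbb K$ by time $s_2$, without leaving $\mathcal U$.

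Apply (7) with $q=12$ and take a union bound over $O(\beta^{-2})$ starting times. With probability tending to one, every window of $\lceil1/\beta\rceil$ steps of the cut-off chain before $s_1T$ lies within $\beta^{1/4}$ of an ODE solution. Intersect this event with that of Lemma 6.

If $K_{t_e}\notin\mathbb K$, we are done. Otherwise, consider the last window before $t_e$, or the entire path if it is shorter. Every subsequential limit of these pieces solves (3) in $\mathcal C$, has $\Phi\ge\Phi_0-1$, and ends at $|\eta|=\bar\eta$ or $|W|=\bar w$. The first possibility is excluded because $|\eta_0|<\bar\eta$ and $\dot\eta$ points strictly inward at $|\eta|=\bar\eta$. A shorter path is excluded by the choice of $\bar w$. Hence $\operatorname{dist}(\theta_{t_e},\mathcal B)\to0$ uniformly on this event.

Any sequence of starting points approaching $\mathcal B$ has a subsequence along which both the points and $\kappa_T$ converge. By Lemma 7 and Theorem 1, the algorithm started from these points leaves $\mathbb K$ within $s_2T$ steps with probability tending to one. This convergence is therefore uniform over such starting points. The strong Markov property at $t_e$ proves the theorem with $\bar s=s_1+s_2$. ∎

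## B Proof of Lemmas

**Proof of Lemma 1.** Set
$$\Sigma=FD_K^\sigma F^\top+\sigma^2ee^\top,\qquad \Theta=\operatorname{diag}(Q,R)+[A\ B]^\top F^\top WF[A\ B]-W.$$
Then $z\sim\mathcal N(0,\Sigma)$, and $\mathbb E[\delta\mid z]$ equals $z^\top\Theta z$ plus a constant. Stationarity gives $\mathbb E\delta=-y$. The Gaussian fourth-moment formula yields
$$Y=2\Sigma\Theta\Sigma-y\Sigma.$$
The two expansions follow from
$$F^\top\Theta F=L_K^\top ZL_K-Z,\qquad N\Sigma=\sigma^2e^\top,\qquad e^\top\Theta F=\hat E-E_K+B^\top ZL_K.$$

Let $\tilde L=D_K^{-1/2}L_KD_K^{1/2}$ and $\tilde Z=D_K^{1/2}ZD_K^{1/2}$. Since $L_KD_KL_K^\top\prec D_K$, we have $\|\tilde L\|_2<1$. Therefore
$$\langle Z,D_K(Z-L_K^\top ZL_K)D_K\rangle=|\tilde Z|^2-\langle\tilde Z,\tilde L^\top\tilde Z\tilde L\rangle\ge(1-\|\tilde L\|_2^2)|\tilde Z|^2,$$
which proves the inequality.

At $\sigma=0$, the pair $(x,x')$ is a nondegenerate Gaussian vector, and
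$$\delta=x^\top(Q+K^\top RK-F^\top WF)x+x'^\top F^\top WFx'-\eta.$$
This polynomial is nonzero because $Q\succ0$. If $K\ne0$, then $\delta Kxx^\top S$ is a nonzero polynomial that vanishes at $x=0$. It is nonconstant, and so has positive variance. ∎

**Proof of Lemma 2.** By (1), $\mathcal A_{p_*}$ is block triangular in the order $(v,M,U)$. Its $v$ and $U$ blocks are $-1$ and $U\mapsto-cH_*U$. For the $M$ block, Lemma 1 with $y=0$ gives
$$\frac d{d\tau}\operatorname{Tr}(SMSM)=2\langle Z_p,m_p\rangle\le-a|M|^2.$$
All three blocks are Hurwitz, so $p_*\in\mathcal U$.

On symmetric matrices, the kernel of $X\mapsto NX$ is $\{FMF^\top:M=M^\top\}$. Its range therefore has dimension $kd+k(k+1)/2$, which is the dimension of $p$. The range contains $GF^\top$, as is seen by taking
$$X=N^\top\hat S^{-1}GF^\top+FG^\top\hat S^{-1}N.$$

Suppose that $p\in\mathcal U$ and $N\mathcal W'(p)[\dot p]=0$. Then $\mathcal W'(p)[\dot p]=FMF^\top$ for some $M$. The functions $\hat E,Z,y$ vanish identically along $\theta(\cdot)$. Their linearizations thus vanish at $\xi=(\dot K,M,\langle\nabla J,\dot K\rangle)$, and $\mathcal A_p\xi=0$. Since $\mathcal A_p$ is invertible, $\xi=0$. The lower right block of $\mathcal W'(p)[\dot p]=0$ then gives $\dot H=0$.

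Hence $N\mathcal W'(p)$ is a bijection onto the range above. Equivalently, $(\dot p,M)\mapsto\mathcal W'(p)[\dot p]+FMF^\top$ is invertible. Its inverse is smooth in $p$, which proves the lemma. ∎

**Proof of Lemma 3.** For every bilinear map $\psi$, the Lyapunov equation for $\Xi_p$ says that
$$\mathbb E\big[\psi(\mathcal A_p\xi,\xi)+\psi(\xi,\mathcal A_p\xi)\big]+\mathbb E\,\psi(n_p,n_p)=0. \tag{22}$$
The $U$ component of $n_p$ is zero. Taking $\psi(\xi,\xi')=UM'$ therefore gives $\Gamma=c\,\mathbb E[\hat E_pM]$. Taking $\psi(\xi,\xi')=\operatorname{Tr}(H^{j+1}US^{-1}U'^\top)$ gives
$$\mathbb E\operatorname{Tr}(H^{j+1}\hat E_pS^{-1}U^\top)=0.$$
Since $\hat E_p^\top=U^\top H+SMK^\top$, it follows that
$$c\,\mathbb E\operatorname{Tr}(H^j\hat E_pS^{-1}\hat E_p^\top)=c\,\mathbb E\operatorname{Tr}(H^j\hat E_pMK^\top)=\langle\Gamma,H^jK\rangle.$$
The left side is nonnegative. If it were zero, then $\hat E_p=0$ almost surely. Identity (22) with $\psi(\xi,\xi')=\langle\hat E_p(\xi),\hat E_p(\xi')\rangle$ would then give $\mathbb E|\delta Kxx^\top S|^2=0$. For $K\ne0$, this contradicts Lemma 1. ∎
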